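\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\re}{Re}

\begin{document}

\title{PI control of first-order passive systems \\ through a delayed scattering channel: \\ A short proof of the decay limit for $d=\zeta_{\min}k_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A first-order linear passive plant with positive input gain is regulated by a PI controller through a channel with round-trip delay $h>0$ and a scattering transformation. A theorem of Casta\~nos, Estrada, Mondi\'e and Ram\'irez states that, if the scattering parameter is $\zeta_{\min}\approx 0.8336$ times the proportional gain, then the supremum of the achievable exponential decay rates is $\sigma_{\sup}\approx 2.3994/h$. We give a short, self-contained proof. For one fixed ratio of the PI gains, the real part of the characteristic equation excludes all slow roots at once, so that neither stability maps nor multiple-root conditions are needed. The argument also provides explicit gains for every decay rate below $\sigma_{\sup}$.
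\end{abstract}

\section{Introduction}

A passive plant and a passive controller form a stable loop, but communication delays can destroy this property. The remedy of \citet{anderson1989} is to transmit scattering variables, which makes the channel behave like a lossless transmission line; see also \citet{niemeyer1991}. The impedance $d$ of the line is left to the designer. Every $d>0$ preserves passivity, so its choice is a matter of performance.

\citet{castanos2015} studied this choice for a first-order plant under PI control, measuring performance by the exponential decay rate. Their main result (Theorem~1 there) concerns the rule $d=\zeta_{\min}k_p$, where $k_p$ is the proportional gain and $\zeta_{\min}$ is a universal constant. It says that the decay rates achievable under this rule have a least upper bound $\sigma_{\sup}$ that depends only on the delay. Their derivation uses the $\mathcal{D}$-subdivision method. They compute the real and complex crossing boundaries, obtain a quadratic equation for the gains that produce a double root, and determine, with two cases according to the value of $d/k_p$, when these gains escape to infinity. The position of the infinitely many remaining roots is inferred from continuity arguments and stability maps. We know of no other proof.

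This paper proves the theorem directly from the characteristic function. That no rate above $\sigma_{\sup}$ is possible follows from the classical chain of roots of a neutral equation \citep{bellman,haleVerduyn}, an obstruction also used by \citet{castanos2015}. The simplification is in the converse. We fix the ratio of the two PI gains and write the characteristic equation so that one side is bounded on the half-plane of interest, while the real part of the other grows uniformly with the gain. A single inequality then excludes real and complex roots, at all frequencies. The only results quoted in the proof are Hurwitz's theorem and the partial fraction expansion of $\coth$.

The closest related work is on multiplicity-induced dominancy. The function $z\cosh z-\sinh z$, which appears below as the infinite-gain limit of the loop, is up to normalization the one studied by \citet[Theorem~4]{mazanti2020}. They showed that its zeros are purely imaginary by combining an integral representation with an a priori frequency bound. \citet{boussaada2021} extended that result to arbitrary order and applied it to PI boundary control of a conservation law. We borrow from these works the device of moving the multiple root to the origin. However, the loop considered here has one more state at any finite gain, and we need a uniform estimate in place of the location of the limiting zeros. We obtain it from the positivity of a lossless impedance written in partial fractions, an idea from network theory \citep{foster1924}.

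Section~\ref{sec:problem} describes the loop and the constants. Section~\ref{sec:bound} proves the two inequalities that make up the theorem, and shows by an example that the hypothesis on $d$ cannot be dropped. Section~\ref{sec:conc} closes the paper.

\section{Problem statement} \label{sec:problem}

The plant and the controller are
\begin{subequations} \label{eq:loop}
\begin{align}
 \dot{x} &= -ax+bu_1 \;, & y_1 &= x \;, \\
 \dot{\xi} &= u_0 \;, & y_0 &= k_pu_0+k_i\xi \;,
\end{align}
with $a\ge0$, $b>0$ and $k_p,k_i\ge0$. They exchange scattering variables with parameter $d>0$ through delays $h_1,h_2\ge0$, where $h=h_1+h_2>0$. The reference does not affect the characteristic roots, so we set it to zero. The channel then imposes
\begin{align}
 (u_1+dy_1)(t) &= (du_0-y_0)(t-h_1) \;, \\
 (du_0+y_0)(t) &= (dy_1-u_1)(t-h_2) \;.
\end{align}
\end{subequations}
Substituting $(x,\xi)=(X,\Xi)e^{st}$ gives
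\begin{displaymath}
 \begin{pmatrix}
  s+a+bd & -be^{-h_1s}\big((d-k_p)s-k_i\big) \\
  e^{-h_2s}(s+a-bd) & b\big((d+k_p)s+k_i\big)
 \end{pmatrix}
 \begin{pmatrix} X \\ \Xi \end{pmatrix} = 0 \;.
\end{displaymath}
The determinant, divided by $b$, is the characteristic quasipolynomial
\begin{equation} \label{eq:p}
 p(s) = (s+a+bd)\big((d+k_p)s+k_i\big) + e^{-hs}(s+a-bd)\big((d-k_p)s-k_i\big) \;.
\end{equation}
This is equation~(14) of \citet{castanos2015} with its terms regrouped. As in that paper, the loop is called \emph{$\sigma$-stable} if every root of $p$ satisfies $\re s<-\sigma$. Since $p(0)=2bdk_i$, no decay is possible when $b=0$. The assumption $b>0$ is implicit there, in the storage function $x^2/(2b)$.

\begin{definition}[\citealp{castanos2015}]
 Denote by $\eta$ the positive root of $2(1+e^{\eta})+\eta(1-e^{\eta})=0$, and put
 \begin{displaymath}
  \sigma_{\sup} = \frac{\eta}{h} \;, \qquad
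  \zeta_{\min} = \frac{(1+e^{\eta})^2}{2\eta e^{\eta}-(1+e^{\eta})(1-e^{\eta})} \;.
 \end{displaymath}
\end{definition}

In terms of $\lambda=\eta/2$, the equation for $\eta$ reads $\lambda\tanh\lambda=1$. Its left-hand side increases from $0$ to $\infty$, so the positive root exists and is unique, and $\lambda>1$ (numerically, $\lambda\approx1.1997$). Solving for $e^{2\lambda}$ and substituting, we find
\begin{equation} \label{eq:const}
 e^{h\sigma_{\sup}} = e^{2\lambda} = \frac{\lambda+1}{\lambda-1} \;, \qquad
 \zeta_{\min} = \frac{4\lambda^2}{4\lambda(\lambda^2-1)+4\lambda} = \frac{1}{\lambda} \;.
\end{equation}
The rule $d=\zeta_{\min}k_p$ is therefore $k_p=\lambda d$. The problem is to find the supremum of the values of $\sigma$ for which some gains obeying this rule make the loop $\sigma$-stable.

\section{The supremum of the decay rates} \label{sec:bound}

\subsection{Limitation imposed by the high-frequency roots}

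We use Hurwitz's theorem in the following form \citep[Chapter~VII]{conway}: if entire functions $f_n$ converge uniformly on compact sets to $f\not\equiv0$, and $f(s_0)=0$, then for large $n$ there are zeros $s_n$ of $f_n$ with $s_n\to s_0$.

\begin{proposition} \label{prop:upper}
 If $d=\zeta_{\min}k_p$, then the loop~\eqref{eq:loop} is not $\sigma$-stable for any $\sigma>\sigma_{\sup}$.
\end{proposition}

\begin{proof}
 Let $\omega_n=2\pi n/h$. Shifting $s$ by $j\omega_n$ leaves $e^{-hs}$ unchanged, so~\eqref{eq:p} with $k_p=\lambda d$ gives
 \begin{displaymath}
  \lim_{n\to\infty}\frac{p(s+j\omega_n)}{(j\omega_n)^2} = d\big(\lambda+1-(\lambda-1)e^{-hs}\big) \;,
 \end{displaymath}
 uniformly on compact sets. By~\eqref{eq:const}, the limit vanishes at $s=-\sigma_{\sup}$. Hence $p$ has roots $s_n+j\omega_n$ with $s_n\to-\sigma_{\sup}$.
\end{proof}

\subsection{Approaching the limit with explicit gains}

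The converse rests on the function
\begin{equation} \label{eq:L}
 L(z) = \coth z-\frac1z = \sum_{n=1}^{\infty}\left(\frac{1}{z-jn\pi}+\frac{1}{z+jn\pi}\right) \;, \qquad \re z>0 \;,
\end{equation}
where the series is the standard partial fraction expansion \citep[Chapter~5]{ahlfors}. Every term has positive real part. More precisely,
\begin{equation} \label{eq:pos}
 \re L(z) \ge \tfrac12 L(\varepsilon) > 0 \qquad \text{whenever} \quad \re z\ge\varepsilon>0 \;.
\end{equation}
To see this, write $z=\alpha+j\beta$, where $\beta\ge0$ by symmetry, and keep only the poles $jn\pi$ with $n\pi>\beta$. The $m$th of these satisfies $0<n\pi-\beta\le m\pi$, so
\begin{displaymath}
 \re L(z) = \sum_{n\ne0}\frac{\alpha}{\alpha^2+(n\pi-\beta)^2}
 \ge \sum_{m=1}^{\infty}\frac{\alpha}{\alpha^2+m^2\pi^2} = \tfrac12 L(\alpha) \;.
\end{displaymath}
Finally, $L(\alpha)\ge L(\varepsilon)$ because $L'(\alpha)=1/\alpha^{2}-1/\sinh^{2}\alpha>0$.

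\begin{proposition} \label{prop:lower}
 Given $0<\sigma<\sigma_{\sup}$, put $\varepsilon=h(\sigma_{\sup}-\sigma)/2$ and
 \begin{displaymath}
  M = \left(\frac2h+\frac{|a-\sigma_{\sup}|}{\varepsilon}\right)\coth\varepsilon \;.
 \end{displaymath}
 The loop~\eqref{eq:loop} is $\sigma$-stable whenever
 \begin{equation} \label{eq:gains}
  k_p = \lambda d \;, \qquad k_i = \frac{2(\lambda^2-1)}{h}\,d \;, \qquad
  d > \frac{2(M+\sigma)}{bL(\varepsilon)} \;.
 \end{equation}
\end{proposition}

\begin{proof}
 Let $z=h(s+\sigma_{\sup})/2=hs/2+\lambda$. By~\eqref{eq:gains} and~\eqref{eq:const},
 \begin{align*}
  (d+k_p)s+k_i &= \tfrac{2d}{h}(\lambda+1)(z-1) \;, \\
  (d-k_p)s-k_i &= -\tfrac{2d}{h}(\lambda-1)(z+1) \;, \\
  (\lambda-1)e^{-hs} &= (\lambda+1)e^{-2z} \;.
 \end{align*}
 Inserting these in~\eqref{eq:p} yields
 \begin{displaymath}
  p(s) = \tfrac{4d}{h}(\lambda+1)e^{-z}\big[(s+a)(z\sinh z-\cosh z)+bd(z\cosh z-\sinh z)\big] \;.
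 \end{displaymath}
 Suppose that $p(s)=0$ and $\re s\ge-\sigma$. Then $\re z\ge\varepsilon>0$, so we may divide the bracket by $z\sinh z$ to obtain
 \begin{equation} \label{eq:key}
  bd\,L(z)+s+a = \frac{s+a}{z}\coth z \;.
 \end{equation}
 The right-hand side has modulus at most $M$, since
 \begin{displaymath}
  \frac{s+a}{z} = \frac2h+\frac{a-\sigma_{\sup}}{z} \qquad \text{and} \qquad
  |\coth z| = \left|\frac{1+e^{-2z}}{1-e^{-2z}}\right| \le \coth\varepsilon \;.
 \end{displaymath}
 By~\eqref{eq:pos}, the left-hand side has real part at least $\tfrac12 bdL(\varepsilon)-\sigma$, which exceeds $M$ by~\eqref{eq:gains}. This is a contradiction.
\end{proof}

The two propositions give the main theorem of \citet{castanos2015}.

\begin{theorem} \label{thm:main}
 Let $a\ge0$, $b>0$ and $h>0$. The least upper bound of the values of $\sigma$ for which the loop~\eqref{eq:loop} is $\sigma$-stable for some $k_p>0$ and $k_i\ge0$, with $d=\zeta_{\min}k_p$, is $\sigma_{\sup}$.
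\end{theorem}

\begin{proof}
 Proposition~\ref{prop:upper} excludes every $\sigma>\sigma_{\sup}$. The gains~\eqref{eq:gains} are positive and satisfy $d=\zeta_{\min}k_p$, so Proposition~\ref{prop:lower} achieves every $\sigma\in(0,\sigma_{\sup})$.
\end{proof}

\begin{remark}
 The ratios $k_p/d$ and $k_i/d$ in~\eqref{eq:gains} are the limits, for $\sigma=\sigma_{\sup}$ and $d\to\infty$, of those given by the double-root formulas~(19) of \citet{castanos2015}. They depend on neither the plant nor the desired decay. Since $L(\varepsilon)\sim\varepsilon/3$ as $\varepsilon\to0$, the threshold on $d$ is $O\big((\sigma_{\sup}-\sigma)^{-3}\big)$ for fixed $a$, $b$ and $h$. The threshold is sufficient; we do not claim that it is minimal.
\end{remark}

\begin{remark} \label{rem:example}
 The hypothesis $d=\zeta_{\min}k_p$ cannot be dropped from Theorem~\ref{thm:main}. Fix any $\sigma>0$, take a plant with $2a>\sigma(1+2e^{h\sigma})$, and choose $d=k_p=a/b$ and $k_i=4\sigma d$. Then
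 \begin{displaymath}
  p(s) = 2d\big[(s+2a)(s+2\sigma)-2\sigma se^{-hs}\big] \;.
 \end{displaymath}
 For $\re s\ge-\sigma$ we have $|s+2\sigma|\ge|s|$, $s+2\sigma\ne0$ and $|s+2a|\ge2a-\sigma>2\sigma|e^{-hs}|$, so $p(s)\neq0$. Sufficiently fast plants thus admit rates above $\sigma_{\sup}$. In particular, Proposition~3 of \citet{castanos2015}, if read as a bound for every finite $d$, and their Proposition~4(i) for $d=k_p$ require a restriction on the plant. Neither is used above, and Theorem~\ref{thm:main} holds for every $a\ge0$.
\end{remark}

\section{Concluding Remarks} \label{sec:conc}

Under the rule $d=\zeta_{\min}k_p$, the high-frequency roots of the loop approach the line $\re s=-\sigma_{\sup}$, whatever the gains. With the integral gain chosen as in~\eqref{eq:gains}, moving the imaginary axis to that line exposes the lossless impedance $L$, multiplied by the gain. Its positive real part then keeps all roots out of any half-plane $\re s\ge-\sigma$ with $\sigma<\sigma_{\sup}$, once the gain is large enough. The decay rate is thus obtained from the same kind of passivity argument that motivates the scattering transformation.

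\end{document}
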